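# On greedy algorithms, sums of few rows, and hidden orders

Claude

*Autonomous unpublished manuscript*

*Dietrich and Hoffman proved that a greedy algorithm solves a linear program for every feasible right-hand side when its (0, 1) rows carry a suitable lattice structure and its cost is submodular. We replace these hypotheses by a necessary and sufficient test that applies to any real matrix and any cost. It is enough to try the algorithm on sums of at most $q$ rows, where $q$ is a width determined by the order and signs of the rows. The width is 2 in their theorem, and it is at most $k$ whenever rows have at most $k\ge2$ nonzero entries. Given $N$ rational rows for which some order of width $q$ works, we find an order that works in time $N^{O(q)}$ times a polynomial. Under the exponential time hypothesis, the exponent cannot be $o(q)$.*

## 1. Introduction

To solve a linear program greedily, one fixes an order of the variables and gives each in turn the largest value that the remaining right-hand side allows. We call the order *valid* if this produces an optimum for every feasible right-hand side. This paper asks which orders are valid and how one can be found.

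For the transportation problem both answers are known. The valid orders are Hoffman's Monge sequences [1], which have analogues for multi-index arrays [2] and network flows [3]. A Monge sequence, when one exists, can be built one cell at a time [4, 5].

Another line of work starts from the polymatroids of Edmonds [6] and passes through [7] and [8] to the theorem of Dietrich and Hoffman [9]. There the variables are indexed by a lattice or pseudolattice, and the cost is submodular. The matrix is (0, 1), modular, consecutive, and compatible with inclusion. Faigle and Peis [10] showed that these hypotheses force the underlying partial order to be a distributive lattice. Other frameworks use convex geometries [11], choice functions [12], and rankings [13]. Hirai [14], whose viewpoint is the closest to ours, explains such results through regular triangulations. For inequality constraints, see [15, 16].

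Our aim is to treat an arbitrary real matrix with an arbitrary cost.

- In Section 3 we show that an order of width at most $q$ is valid if and only if it passes a test on sums of at most $q$ rows. In the setting of [9] the width is 2 and the test is the submodular inequality, so Theorems 1 and 4 of [9] are special cases.
- In Section 4 we dispense with the given order. If a valid order of width at most $q$ exists, we find a valid order in time polynomial, for fixed $q$, in the size of the explicitly listed data. In particular, the lattice in [9] need not be known.
- In Section 5 we remove the dependence on width for two kinds of packing problem: those with unique optima, and those with a (0, 1) matrix and bounded integer profits.
- In Section 6 we show that validity is coNP-complete to decide. We also show that, under the exponential time hypothesis, the exponent in Section 4 has the right order of growth.

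Three ideas are borrowed. Testing only the minimal sets that fail to be in normal form is familiar from Gröbner bases [17], and from Batyrev's convexity criterion on a given fan (see [18]). Our width is modeled on the pebble games of constraint satisfaction [19]. Building an order by repeatedly appending a harmless variable follows [4, 5].

## 2. Definitions; standard sets

Let $L$ be a set of $N$ *rows* and $U$ a finite set of *columns*. Each row $a$ has a cost $r(a)$ and a nonzero vector $f(a)\in\mathbb R^U$, with entries $f(a,u)$. For $d\in\mathbb R^U$, the problem $P(d)$ is

$$\text{minimize }\sum_{a}r(a)x(a)\quad\text{subject to}\quad\sum_a x(a)f(a)=d,\quad x\ge0.\tag{1}$$

A *solution* is any $x$ satisfying the constraints, and $d$ is *feasible* if there is one. For $B\subseteq L$ we write $f(B)$ and $r(B)$ for the sums over $B$, $1_B$ for the incidence vector, and $B+a$ for $B\cup\{a\}$.

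For a vector $v$, let $S(v)$ be the set of pairs $(u,\operatorname{sign}v(u))$ with $v(u)\ne0$. Put $S(a)=S(f(a))$ and $S(B)=\bigcup_{b\in B}S(b)$. Let $k$ be the larger of 2 and $\max_a|S(a)|$.

A row $a$ *fits* $v$ if $S(a)\subseteq S(v)$. A set $B$ is *coherent* if no column occurs in $S(B)$ with both signs, and a solution is coherent if its support is. Thus a solution of $P(d)$ is coherent exactly when all the rows it uses fit $d$. Its support $B$ then has $S(B)=S(d)$. For nonnegative matrices, $S$ is just the support and coherence is automatic.

Fix a linear order $\prec$ on $L$. The greedy algorithm starts with the residual $e=d$. For each row $a$ in turn, it sets

$$g_d(a)=\max\Big\{0,\ \min_{u:\,f(a,u)\ne0}\frac{e(u)}{f(a,u)}\Big\}\tag{2}$$

and subtracts $g_d(a)f(a)$ from $e$. The value is positive exactly when $a$ fits $e$. The set $S(e)$ never grows, and after its step $a$ no longer fits $e$. By (2), $g_d$ is continuous in $d$. If the final residual is zero, then $g_d$ is a coherent solution. The order is *valid* if $g_d$ is an optimal solution of $P(d)$ for every feasible $d$.

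Call $B$ *standard* if it is coherent and

$$S(p)\not\subseteq S(\{b\in B:p\prec b\})\quad\text{for every }p\in L.\tag{3}$$

The empty set is standard, and so is every subset of a standard set. A minimal nonstandard set is *critical*.

**Lemma 1**

*Let $x$ be a coherent solution of $P(d)$. Then $x$ is lexicographically at most $g_d$, with equality if and only if the support of $x$ is standard.*

**Proof**

Suppose $x$ and $g_d$ agree before the row $p$. The residual at $p$ is $x(p)f(p)+v$, where $v=\sum_{b\succ p}x(b)f(b)$. Let $\mu$ be the minimum of $v(u)/f(p,u)$ over the nonzero entries of $f(p)$. If $x(p)>0$, coherence gives $\mu\ge0$. So in every case $g_d(p)=x(p)+\max\{0,\mu\}$. Moreover, $\mu>0$ exactly when the support of $x$ violates (3) at $p$. The lemma follows by induction along the order. □

We twice use the following consequence of (3).

**Lemma 2**

*Let $B$ be a standard set of rows after $a$. If $B+a$ is coherent and no $p\prec a$ has $S(p)\subseteq S(B+a)$, then $B+a$ is standard.*

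**Proof**

For $p\prec a$, condition (3) is assumed. For $p\succeq a$, it is the same for $B+a$ as for $B$. □

## 3. Sums of few rows

Let $q\ge2$. A *$q$-family for* a row $a$ is a nonempty family $\mathcal F$ of sets of at most $q$ rows, closed under taking subsets, such that

$$B\in\mathcal F,\ |B|<q,\ s\in S(a)\quad\text{imply}\quad B+b\in\mathcal F\text{ for some }b\text{ with }s\in S(b).\tag{4}$$

Such a family looks like a cover of $S(a)$ to someone who can inspect only $q$ rows at a time. In particular, if $S(a)\subseteq S(B)$, the subsets of $B$ of size at most $q$ form a $q$-family for $a$.

A $q$-family for $a$ is *forbidden* if each member $B$ consists of rows after $a$ and has $B+a$ standard. The order has *width at most $q$* if no row has a forbidden $q$-family. Width depends only on the order and on the signs of the entries.

Every order has width at most $k$. Indeed, starting from $\emptyset$ and applying (4) to each $s\in S(a)$, we find in any $k$-family a member $B$ with $S(a)\subseteq S(B)$. If $B$ lies after $a$, then $B+a$ violates (3).

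**Theorem 1**

*Let $f$ and $r$ be arbitrary, and let the order have width at most $q$ (for instance, $q=k$). Say that $B\subseteq L$ passes if*

$$g_{f(B)}\text{ is a solution of }P(f(B))\text{ of cost at most }r(B).\tag{5}$$

*The following are equivalent.*

*(a) The order is valid.*

*(b) Every set of at most $q$ rows passes.*

*(c) Every critical set passes.*

Each test (5) is one run of the greedy algorithm, and no optimum has to be computed. The tests settle feasibility as well as optimality. For orders in general, the number $k$ cannot be lowered.

**Proof**

Clearly (a) implies (b).

To derive (c) from (b), we show that a critical set $B$ has at most $q$ rows. If $B$ is not coherent, it has two rows. Otherwise some $p$ violates (3), and by minimality all of $B$ comes after $p$. Let $a$ be the first row with $S(a)\subseteq S(B)$. Then $a\preceq p$, so all of $B$ comes after $a$. By Lemma 2, $B'+a$ is standard for every proper subset $B'$ of $B$. If $|B|>q$, the subsets of $B$ of size at most $q$ would therefore be a forbidden $q$-family for $a$.

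Now assume (c). For $x\ge0$ put $w(x)=\sum_a x(a)\|f(a)\|_1$. A solution of $P(d)$ has $w(x)\ge\|d\|_1$, with equality exactly when it is coherent.

Let $x^0$ be any solution of $P(d)$. The solutions that exceed $x^0$ neither in cost nor in $w$ form a compact set. Among them choose $x$ with $w(x)$ least and, subject to that, lexicographically greatest.

Suppose the support of $x$ contains a critical set $B$, and let $h=g_{f(B)}$. By (5), for small $\epsilon>0$ the vector
$$x'=x+\epsilon(h-1_B)$$
is a solution costing no more than $x$. If $B$ is not coherent, then $w(h)<w(1_B)$, so $w(x')<w(x)$. If $B$ is coherent, then $w(x')=w(x)$, and Lemma 1 makes $x'$ lexicographically greater than $x$. Both cases contradict the choice of $x$.

Hence $x$ has standard support, and $x=g_d$ by Lemma 1. So $g_d$ is a solution costing no more than the arbitrary solution $x^0$, which proves (a).

We still owe an example in which $k$ rows are needed. Take columns $1,\dots,k,1',\dots,k'$ and the following (0, 1) rows, in order: $M=\{1,\dots,k\}$ with cost $1-k$, the pairs $\{i,i'\}$ with cost $-1$, and the unit rows with cost 0. On the sum of the $k$ pairs, the greedy cost is $1-k$ instead of $-k$.

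A sum $d$ of fewer than $k$ rows vanishes in some column $j'$. Take an optimum for $d$ with $x(M)$ largest. If $x(M)<\min_i d(i)$, each column $i$ lies in a used row other than $M$, and for $i=j$ this is a unit row. A small multiple of these $k$ rows can be traded for $M$ and unit rows at no loss, a contradiction. So the first greedy step is correct. The later steps are correct because the pairs are disjoint. Thus every set of fewer than $k$ rows passes. □

The next lemma isolates what is needed of the consecutivity condition in [9].

**Lemma 3**

*Suppose that for each standard pair $a\prec b$ there is an $s\in S(a)$ such that*

$$s\notin S(c)\quad\text{whenever }c\succeq b\text{ and }\{a,b,c\}\text{ is standard}.\tag{6}$$

*Then the order has width at most 2.*

**Proof**

A forbidden 2-family for $a$ contains a singleton, by (4). Let $\{b\}$ be its first singleton. Applying (4) to $\{b\}$ and $s$ gives a row $c\succeq b$ that contradicts (6). □

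**Corollary**

*Let $L$ be partially ordered, with comparable pairs coherent. Assume that*

$$S(a)\supseteq S(b)\text{ implies }a\ge b,\tag{7}$$

$$a>b>c\text{ implies }S(a)\cap S(c)\subseteq S(b),\tag{8}$$

$$\text{each coherent pair }a,b\text{ has an upper bound }c\text{ with }S(c)\subseteq S(a)\cup S(b).\tag{9}$$

*Let $\prec$ list greater elements first. Then its width is at most 2, and the standard sets are the chains. It is valid if and only if every incomparable pair passes.*

**Proof**

An incomparable pair is nonstandard, by (9) or by lack of coherence. So standard sets are chains. If $a>b$, then (7) gives an $s\in S(a)\setminus S(b)$, and by (8) this $s$ lies in no $S(c)$ with $c\le b$. Hence Lemma 3 applies.

Suppose a chain violates (3) at $p$. Let $B$ be its part after $p$, and let $b$ be the greatest element of $B$. Since $p\not\le b$, condition (9) gives an $a>b$ with $S(a)\subseteq S(p)\cup S(b)\subseteq S(B)$. This contradicts the existence of the element $s$ just found. So chains are standard, the critical sets are the incomparable pairs, and Theorem 1 applies. □

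In [9], after a possible zero row of cost zero is deleted, (7) and (8) are among the hypotheses. The algorithm there is ours, apart from steps of value zero. Modularity says that
$$f(a)+f(b)=f(a\vee b)+f(a\wedge b),$$
which gives (9). The right side is supported on a chain, so by Lemma 1 it is the greedy decomposition of the left side. The test (5) therefore reads
$$r(a\vee b)+r(a\wedge b)\le r(a)+r(b).$$
The same reasoning applies to pseudolattice operations. This recovers Theorems 1 and 4 of [9].

Width 2 also occurs well outside that setting. For one example, take the nonempty faces of a polytope of positive dimension, and let $f(F)$ be the vector of facet slacks at a relative interior point of $F$. Then $S(F)$ is the set of facets not containing $F$, and (7)–(9) hold. The face lattice need not be distributive.

For another, take sources $\sigma_1<\dots<\sigma_m$ and sinks $\tau_1<\dots<\tau_n$ at distinct points of the line. Whenever $\tau_j<\sigma_i<\tau_l$, let the row $(i,j,l)$ have entry 1 at source $i$, and the barycentric weights of $\sigma_i$ at sinks $j$ and $l$. This is discrete martingale transport. Order the rows by $i$ and then by $l-j$, as suggested by the left-curtain coupling [20].

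To check (6), let $a=(i,j,l)\prec b$. If $b$ has a later source, take $s$ to be source $i$. Otherwise $b=(i,j',l')$ with $j'<j$ or $l'>l$. In the first case take $s$ to be sink $j$, which is not in $b$. Any later row through $j$, together with $b$, covers the row $(i,j,l')$, which precedes $b$. The second case is symmetric. So pairs decide validity here too, for arbitrary row costs.

## 4. Finding the order

From now on the data are rational and are listed row by row, in no particular order.

**Theorem 2**

*There is an algorithm that, given $f$, $r$, and $q\ge2$, either outputs a valid order or correctly reports that no valid order has width at most $q$. Its running time is $N^{O(q)}$ times a polynomial in the input length.*

With $q=k$, this decides whether any valid order exists. With $q=2$, it finds in polynomial time a valid order for every instance of [9], whatever the number of nonzero entries in a row.

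The algorithm first checks, by linear programming, that

$$P(f(B))\text{ has a coherent solution of cost at most }r(B)\text{ for each incoherent pair }B.\tag{10}$$

If (10) fails, no order is valid. Assume that it holds. Minimizing $w$ as in the proof of Theorem 1 turns any solution into a coherent one of no greater cost. The coherent solutions form a polytope, so every feasible $P(d)$ has a coherent optimum.

Let $T(d)$ be the set of rows used by coherent optima of $P(d)$, and write $T(B)$ for $T(f(B))$. By convexity, some coherent optimum has support $T(d)$. Hence $S(T(d))=S(d)$.

**Lemma 4**

*Let $z\ge0$ have support in $T(d)$, and let $d'=\sum_b z(b)f(b)$. Then $z$ is a coherent optimum of $P(d')$, and $T(d')\subseteq T(d)$.*

**Proof**

Let $x$ be a coherent optimum of $P(d)$ with support $T(d)$, and let $z'$ be any coherent optimum of $P(d')$. For small $\epsilon>0$, the vector $(x-\epsilon z)+\epsilon z'$ is a solution of $P(d)$ whose rows all fit $d$. It cannot be cheaper than $x$, so $z$ is optimal. It then has the same cost as $x$, so $z'$ has support in $T(d)$. □

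Let $\Pi\subseteq L$. Call a row $a\notin\Pi$ *safe after* $\Pi$ if $a\in T(d)$ for every feasible $d$ that $a$ fits and no row of $\Pi$ fits. Enlarging $\Pi$ preserves safety.

**Lemma 5**

*An order is valid if and only if each row is safe after its predecessors.*

**Proof**

If $a$ fits $d$ and no predecessor does, then $g_d(a)>0$. This proves necessity.

For sufficiency, suppose the algorithm reaches $a$ with a feasible residual $e$ that $a$ fits. No predecessor of $a$ fits $e$. Take a coherent optimum $x$ of $P(e)$ with $x(a)$ largest. Coherence gives $x(a)\le g_d(a)$.

If the inequality is strict, then $e'=e-x(a)f(a)$ is feasible and $S(e')=S(e)$. By safety, some coherent optimum of $P(e')$ uses $a$. Adding $x(a)$ to its value at $a$ contradicts the choice of $x$.

So each greedy step agrees with an optimum of the current residual problem. The final residual is feasible and no row fits it. Its coherent optimum is therefore zero, and so is the residual. □

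**Proof of Theorem 2**

Given $\Pi$ and $a\notin\Pi$, an *obstruction* is a $q$-family $\mathcal F$ for $a$ such that, for every $B\in\mathcal F$:

1. $B\subseteq T(B)$ and $a\notin T(B)$;
2. $B+a$ is coherent, and no $p\in\Pi$ has $S(p)\subseteq S(B+a)$;
3. every subset of $T(B)$ of size at most $q$ belongs to $\mathcal F$.

Starting with $\Pi=\emptyset$, the algorithm repeatedly appends to $\Pi$ any row that has no obstruction. It reports failure if rows remain and each has one.

*Running time.* Each $T(B)$ with $|B|\le q$ is computed by at most $N+1$ linear programs. To look for an obstruction, list the sets of size at most $q$ satisfying conditions 1 and 2. Repeatedly delete a set at which (4), condition 3, or closure under subsets fails. No member of an obstruction is ever deleted, and what remains is either empty or an obstruction. This gives the stated bound.

*An order that is output is valid.* Suppose $d$ shows that $a$ is not safe after $\Pi$. Since $S(a)\subseteq S(d)=S(T(d))$, the subsets of $T(d)$ of size at most $q$ form a $q$-family for $a$. Each such $B$ has $S(B+a)\subseteq S(d)$, and Lemma 4 gives $B\subseteq T(B)\subseteq T(d)$. So the family is an obstruction. Every appended row is therefore safe, and Lemma 5 applies.

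*A report of failure is correct.* Suppose $\prec$ is valid and has width at most $q$, but the algorithm fails at $\Pi$. Let $a$ be the $\prec$-first row outside $\Pi$, and let $\mathcal F$ be an obstruction for $a$. Let $\mathcal F'$ consist of the members of $\mathcal F$ that are standard for $\prec$.

This family contains $\emptyset$ and is closed under subsets. By conditions 1 and 2, its members avoid $a$ and $\Pi$, so they lie after $a$. By Lemma 2, $B+a$ is standard for every $B\in\mathcal F'$. It remains to prove (4), for then $\mathcal F'$ is forbidden, a contradiction.

Let $B\in\mathcal F'$ with $|B|<q$, and let $s\in S(a)$. Choose $b$ with $s\in S(b)$ and $B+b\in\mathcal F$. Because of ties in cost, $B+b$ may be nonstandard, so we look for a substitute for $b$. Put
$$d=f(B)+\epsilon f(b),$$
and let $D$ be the support of $g_d$. Lemma 1 gives $g_{f(B)}=1_B$. By continuity, $B\subseteq D$ for small $\epsilon>0$.

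Since $\prec$ is valid, $g_d$ is a coherent optimum. Hence $D$ is standard and $S(D)=S(d)$ contains $s$. Also $D\subseteq T(d)\subseteq T(B+b)$, by condition 1 and Lemma 4. Choose $b'\in D$ with $s\in S(b')$. Then $B+b'$ is standard, and it belongs to $\mathcal F$ by condition 3. This proves (4). □

## 5. Packing problems

We call (1) a *packing problem* if $f\ge0$ and each column has a unit row of cost zero. The unit rows act as slack variables, so every $d\ge0$ is feasible. We speak of maximizing the *profit* $c=-r$, and we regard $S(a)$ as a set of columns. The two results below hold whatever the width.

**Theorem 3**

*Consider a packing problem in which $P(d)$ has a unique optimum for every $d\ge0$. If a valid order exists, one can be found in polynomial time.*

**Proof**

For rows $a,b$, let $d_{ab}$ equal $f(b)$ on $S(b)$, equal 1 on $S(a)\setminus S(b)$, and vanish elsewhere. We claim that $a$ is safe after $\Pi$ if and only if

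$$a\in T(d_{ab})\text{ for every }b\text{ such that no row of }\Pi\text{ fits }d_{ab}.\tag{11}$$

Granting this, solve the $N^2$ problems $P(d_{ab})$ and append safe rows one at a time. The first row of a valid order outside $\Pi$ is always safe, so the process finishes. By Lemma 5 the result is valid.

Safety implies (11), because $a$ fits $d_{ab}$. For the converse, fix a valid order. By uniqueness, $T(d)$ is the support of $g_d$. Call $b$ *active* if $\{b\}$ is standard. By Lemma 1, the greedy algorithm uses only active rows.

Let $d$ show that $a$ is not safe. Let $b$ be the first active row that fits $d$ and meets $S(a)$. One exists, because the support of $g_d$ covers $S(d)$. If $b=a$, the columns of $a$ would be untouched when the algorithm reached $a$, giving $a\in T(d)$. So $b\ne a$.

Now run the algorithm on $d_{ab}$, whose support is $S(a)\cup S(b)\subseteq S(d)$. An active row before $b$ that fits $d_{ab}$ would miss $S(a)$. Its support would then lie in $S(b)$, which is impossible since $b$ is active. So $b$ is the first row used. It receives the value 1 and exhausts $S(b)$, including a column of $a$. Hence $a\notin T(d_{ab})$, although no row of $\Pi$ fits $d_{ab}$. □

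**Theorem 4**

*Consider a packing problem with a (0, 1) matrix and profits in $\{0,1,\dots,C\}$, where $C\ge1$. In time $N^{O(C)}$ times a polynomial, one can find a valid order or decide that none exists.*

**Proof**

For $W\subseteq U$, define the dual polyhedron
$$Y(W)=\{y\in\mathbb R^W: y(S(b))\ge c(b)\text{ whenever }S(b)\subseteq W\},$$
where $y(I)$ denotes the sum over $I$. The unit rows force $y\ge0$. A row is *tight* at $y$ if its inequality holds with equality.

Call $a$ *blocked after* $\Pi$ if there are sets $B\subseteq L$ and $I\subseteq S(a)\cap S(B)$, each of size at most $C+1$, with two properties:

- $W=S(B+a)$ contains the support of no row of $\Pi$;
- some $y\in Y(W)$ is tight on $B$ and has $y(I)>c(a)$.

This is tested by one linear program for each pair $(B,I)$. Our algorithm appends unblocked rows for as long as it can. Since $|U|\le N$, it meets the time bound.

A blocked row is not safe. Indeed, $y(I)$ is bounded on the face of $Y(W)$ where $B$ is tight, so we may take $y$ to be a vertex. The rows tight at a vertex span $\mathbb R^W$, so their sum $d$ has support $W$. The vertex is dual optimal for $d$, and $a$ is not tight there, so $a\notin T(d)$. Consequently the algorithm finishes whenever a valid order exists.

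Conversely, take an order in which no row is blocked after its predecessors. We show by induction on $|S(d)|$ that $g_d$ is a solution, and that some integer $y\in Y(S(d))$ is tight on its support. Validity then follows by duality. The construction resembles the second phase in [15].

The case $d=0$ is trivial. Otherwise let $a$ be the first row that fits $d$, and let $e$ be the residual after its step. The rest of the run produces $g_e$. Take the vector $y$ given by induction for $e$. Extend it to $S(d)$ one column at a time, always using the least value that keeps it dual feasible on the columns reached so far.

Each new value is an integer and makes a row through its column tight. Each column of $S(e)$ lies in a row used by $g_e$. So every column of $S(d)$ lies in a tight row that fits $d$.

If $y(S(a))>c(a)$, then, $y$ being nonnegative and integral, some $I\subseteq S(a)$ of size at most $C+1$ has $y(I)>c(a)$. Choosing a tight row through each column of $I$ shows that $a$ is blocked after its predecessors. Hence $a$ is tight, and the induction is complete. □

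## 6. Hard instances

Let the vertices of a simple graph be partitioned into nonempty classes $V_1,\dots,V_q$, with $q\ge2$. A *transversal* is an independent set with one vertex in each class. Deciding whether there is one is NP-complete. Under the exponential time hypothesis (ETH), it cannot be done in time $F(q)n^{o(q)}$ on $n$-vertex graphs, for any computable $F$ [21, Section 14.4].

**Theorem 5**

*The following hold for packing problems with (0, 1) matrices and integer profits written in binary.*

*(a) It is coNP-complete to decide whether a given order is valid, and also whether a valid order exists.*

*(b) Unless P = NP, no polynomial-time algorithm outputs a valid order whenever one exists.*

*(c) Under ETH, no algorithm does so in time $F(k)\ell^{o(k)}$, where $\ell$ is the input length and $F$ is computable.*

By (a), unless NP = coNP, no sufficient condition with polynomially checkable certificates can cover all valid orders. By (b), uniqueness cannot be dropped from Theorem 3 unless P = NP. Since every order has width at most $k$, (c) shows that under ETH the exponent in Theorem 2 cannot be $o(q)$.

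**Proof**

Given a partitioned graph $G$, take as columns its vertices and the numbers $1,\dots,q$. Besides the unit rows, take:

- the *edges*, the $t$th having profit $2^t$ ($t=1,2,\dots$);
- the *links* $\{i,v\}$ for $v\in V_i$, with profit 1;
- the rows $M_j=\{1,\dots,j\}$ for $2\le j\le q$, with profit $j-1$.

Write $M_1$ for the unit row of column 1. Do the same, on disjoint primed columns, for a second graph $G'$ with $q$ classes. Finally add a column $z$, its unit row, and the rows
$$R=M_q\cup\{z\},\qquad R'=M'_q\cup\{z\},$$
each of profit $q$. Here $k=q+1$.

*Claim 1. If $G$ has no transversal, the following order is valid.* First come all edges by decreasing profit, then $R$, then $R'$. Next, for $j=q,\dots,2$, come the links at $j$ followed by $M_j$, and after these the links at 1. The primed rows follow in the same pattern, and all unit rows come last.

We use Lemma 5. Let $a$ fit $d$ while no predecessor does, and let $x$ be an optimum with $x(a)=0$. All rows used by $x$ come after $a$. It suffices to trade a small multiple of some used rows, without loss, for rows that include $a$. Unit rows absorb any surplus.

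We need one observation. Suppose $\{1,\dots,j\}\subseteq S(d)$ and none of $R,M_{j+1},\dots,M_q$ is used. Cover $1,\dots,j$ by the largest used $M_i$, if any, and by a used link or unit row for each remaining column. This cover $B_j$ has profit at most $j-1$, unless it consists of $j$ links, when its profit is $j$. The same holds for a primed cover $B'_j$.

- If $a$ is an edge of profit $2^t$, used rows through its ends have profit at most $2^{t-1}$ each. Trade two such rows for $a$.
- If $a=R$, then $S(d)$ contains no edge. Since $G$ has no transversal, $B_q$ has profit at most $q-1$. Column $z$ is covered by its unit row or by $R'$. Trade that row and $B_q$ for $R$ in the first case, and for $R$ and $M'_q$ in the second.
- If $a=R'$, the unit row of $z$ is used. Trade it and $B'_q$ for $a$.
- If $a=\{j,v\}$, the unit row of $v$ is used. Column $j$ is covered by another link, by a unit row, or by $M_j$ with $j\ge2$. Trade the two covering rows for $a$, adding $M_{j-1}$ in the last case.
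- If $a=M_j$ with $j\ge2$, no link at $j$ is used. Trade $B_j$ for $a$.

Primed links and the rows $M'_j$ are treated alike. A unit row is the last row through its column, so it cannot be unused. This proves Claim 1.

*Claim 2. If $G'$ has a transversal $v_1,\dots,v_q$, then $R\prec R'$ in every valid order.*

Put $\lambda_i=\{i',v_i\}$. If $a$ is $R$, $R'$, or $\lambda_i$, then $a$ alone is the unique optimum of $P(f(a))$, since it has strictly the best profit per column among the rows inside it. By Lemma 1, $a$ precedes all other rows inside it.

Next let $d$ be the incidence vector of $R'\cup\{v_i\}$. If $\lambda_i\prec R'$, the algorithm starts with $\lambda_i$ and exhausts $i'$. The remaining rows of positive profit are the $M'_j$ with $2\le j<i$, and they all use column $1'$. The greedy profit is thus at most $q-1$, while $R'$ earns $q$. So $R'\prec\lambda_i$ for all $i$.

Finally let $d=f(R)+\sum_i f(\lambda_i)$, for which profit $2q$ is attainable. Every row that fits $d$ lies inside $R$, $R'$, or some $\lambda_i$, so the first is $R$ or $R'$. If it is $R'$, the algorithm earns $q$ and exhausts $z,1',\dots,q'$. It can then earn at most $q-1$ more. This proves Claim 2.

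By symmetry, both claims also hold with the two graphs interchanged.

For (a), let $G'$ be a copy of $G$. If $G$ has no transversal, the order of Claim 1 is valid. If it has one, a valid order would need both $R\prec R'$ and $R'\prec R$. So both problems are coNP-hard.

A set that fails (5) certifies that an order is invalid. If no order is valid, appending safe rows must stop at some $\Pi\ne L$. Conversely, a set $\Pi\neq L$ after which no remaining row is safe rules out every order, by Lemma 5. By Lemma 4, a vector $d$ showing that a row is unsafe can be replaced by $f(T(d))$. This vector has polynomial length and can be checked by linear programming. So both problems are in coNP.

For (b) and (c) we use a self-reduction in the manner of Selman [22]. Given a graph with a class of at least two vertices, split that class into two nonempty parts. Keeping one part or the other gives graphs $G$ and $G'$. The original graph has a transversal if and only if one of these does.

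Run the supposed algorithm on the problem built from $G$ and $G'$. Keep $G'$ if it returns an order with $R\prec R'$, and keep $G$ otherwise. If exactly one graph has a transversal, a valid order exists by Claim 1, and Claim 2 shows that this graph is kept. In the other cases either choice preserves the answer.

After fewer than $n$ rounds, all classes are singletons and the answer can be read off. Every round has $k=q+1$ and input length polynomial in $n$. This proves (b) and (c). □

## 7. Some questions

1. Our algorithms read every row, whereas a polymatroid has exponentially many. Which oracles allow a valid order of small width to be found and followed in time polynomial in $|U|$?
2. The instances of Section 6 have large profits, so they do not show that the exponent in Theorem 4 must grow with $C$. Can the running time there be a function of $C$ times a fixed polynomial?

## References

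1. A. J. Hoffman, "On Simple Linear Programming Problems," *Convexity*, Proc. Symp. Pure Math., Vol. 7, American Mathematical Society, 1963, pp. 317–327.
2. R. Rudolf, "On Monge Sequences in d-Dimensional Arrays," *Linear Algebra Appl.* **268**, 59–70 (1998).
3. I. Adler, A. J. Hoffman, and R. Shamir, "Monge and Feasibility Sequences in General Flow Problems," *Discrete Appl. Math.* **44**, 21–38 (1993).
4. N. Alon, S. Cosares, D. S. Hochbaum, and R. Shamir, "An Algorithm for the Detection and Construction of Monge Sequences," *Linear Algebra Appl.* **114/115**, 669–680 (1989).
5. B. L. Dietrich, "Monge Sequences, Antimatroids, and the Transportation Problem with Forbidden Arcs," *Linear Algebra Appl.* **139**, 133–145 (1990).
6. J. Edmonds, "Submodular Functions, Matroids, and Certain Polyhedra," *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, pp. 69–87.
7. M. Queyranne, F. Spieksma, and F. Tardella, "A General Class of Greedily Solvable Linear Programs," *Math. Oper. Res.* **23**, 892–908 (1998).
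8. U. Faigle and W. Kern, "On the Core of Ordered Submodular Cost Games," *Math. Program.* **87** (2000).
9. B. L. Dietrich and A. J. Hoffman, "On Greedy Algorithms, Partially Ordered Sets, and Submodular Functions," *IBM J. Res. Dev.* **47**, 25–30 (2003).
10. U. Faigle and B. Peis, "Note on Pseudolattices, Lattices and Submodular Linear Programs," *Discrete Optim.* **5**, 489–500 (2008).
11. K. Kashiwabara and Y. Okamoto, "A Greedy Algorithm for Convex Geometries," *Discrete Appl. Math.* **131**, 449–465 (2003).
12. S. Fujishige, "Dual Greedy Polyhedra, Choice Functions, and Abstract Convex Geometries," *Discrete Optim.* **1**, 41–49 (2004).
13. U. Faigle, W. Kern, and B. Peis, "A Ranking Model for the Greedy Algorithm and Discrete Convexity," *Math. Program.* **132**, 393–407 (2012).
14. H. Hirai, "Greedy Fans: A Geometric Approach to Dual Greedy Algorithms," preprint, RIMS, Kyoto University.
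15. U. Faigle and B. Peis, "Two-Phase Greedy Algorithms for Some Classes of Combinatorial Linear Programs," *ACM Trans. Algorithms* **6** (2010).
16. U. Faigle, W. Kern, and B. Peis, "On Greedy and Submodular Matrices," *Proc. TAPAS 2011*, Lecture Notes in Computer Science, Vol. 6595, Springer, 2011.
17. B. Sturmfels, *Gröbner Bases and Convex Polytopes*, American Mathematical Society, 1996.
18. D. A. Cox and C. von Renesse, "Primitive Collections and Toric Varieties," *Tohoku Math. J.* **61**, 309–332 (2009).
19. P. G. Kolaitis and M. Y. Vardi, "A Game-Theoretic Approach to Constraint Satisfaction," *Proc. AAAI*, 2000, pp. 175–181.
20. M. Beiglböck and N. Juillet, "On a Problem of Optimal Transport Under Marginal Martingale Constraints," *Ann. Probab.* **44**, 42–106 (2016).
21. M. Cygan et al., *Parameterized Algorithms*, Springer, 2015.
22. A. L. Selman, "P-Selective Sets, Tally Languages, and the Behavior of Polynomial Time Reducibilities on NP," *Math. Systems Theory* **13**, 55–65 (1979).
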